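# THE LIMITS OF PRUNING: TIGHT LOWER BOUNDS FOR OPTIMAL DECISION TREES UNDER EVERY ENCODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact algorithms for sparse Decision Trees (DTs) compete through their pruning bounds, and their speed depends sharply on how categorical features are encoded. We determine the worst-case effect of both choices. We consider all optimality proofs built from Dynamic Programming (DP), similarity bounds and linear pruning bounds. With $q$ features, the pruning bounds may be assembled adaptively from any label-independent dictionary of up to $2^{2^{\sqrt q}}$ inequalities. On $n$ examples, plain DP gives a proof of size $O(q\,n^\gamma c(\gamma)^q)$ for every $\gamma\ge0$, where $c$ is an explicit function of the encoding. We prove that, for every encoding and every $\gamma$, no such pruning lowers the base $c(\gamma)$. With $C$ categories, the optimal base in $q$ alone is $C+1$ for multiway splits and $2^C-1$ for One-Hot Encoding. The same bases govern the smallest exact linear program. We also find the optimal exponents for a fixed sparsity penalty and for random data. No complexity hypothesis is used.

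## 1 INTRODUCTION

A small DT can be audited by the people whom its predictions affect. Finding the best small DT is NP-hard (Hyafil & Rivest, 1976), but solvers that combine DP with Branch & Bound (B&B) now handle many benchmark datasets. Much of this progress comes from better bounds for discarding subproblems.

Chaouki, Read & Bifet (2024) introduced one such solver, BRANCHES, together with its Purification Bound. Their work raises two questions. First, they bound the number of branches that BRANCHES evaluates, and note that the pruning capacity of other bounds is difficult to analyse. Could a better bound achieve a smaller exponent? Second, they observe that splitting categorical features directly is far faster than encoding them in binary. Is this gap inherent, or could better pruning close it?

We answer both questions for a broad class of methods. An exact solver must prove that no DT beats its output. We bound the size of this proof from below, so the results hold for every search order and every initial solution. Our contributions are as follows:

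- We define certificates that capture BRANCHES, the equivalent-points and similarity bounds, and bounds obtained from linear programs (LPs).
- For every encoding, we determine the optimal base of the certificate size and its trade-off with the number of examples. The base is doubly exponential in $\log C$ for One-Hot Encoding, and linear in $C$ for multiway splits.
- We deduce that the LP derived from DP is an essentially smallest exact formulation.
- For a fixed penalty $\lambda$, we show that the optimal exponent of $q$ is $\lceil 1/(2\lambda)\rceil-1$.
- On uniformly random data, we show that the optimal exponent is $(1+o(1))\log(1/\lambda)$, and that BRANCHES attains it.

## 2 RELATED WORK

Search over conjunctions goes back at least to Martelli & Montanari (1978). Its modern forms include DL8 (Nijssen & Fromont, 2007), GOSDT (Lin et al., 2020) and MurTree (Demirović et al., 2022). Search strategies are compared by van der Linden et al. (2026). On the Mathematical Programming side, Martin et al. (1990) turn dynamic programs into exact LPs, and Tu & Fan (2026) give a perfect formulation for classification trees. The complexity analyses of Hu et al. (2019) and Chaouki et al. (2024) are upper bounds for particular algorithms.

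The lower bounds that we know of are conditional. Ordyniak & Szeider (2021) prove W[2]-hardness, which does not determine an exponent. Kobourov et al. (2023) and Komusiewicz et al. (2023) constrain exponents under the Exponential Time Hypothesis. Refutations of that hypothesis have since been announced (OpenAI, 2026; see MIT Hardness Group, 2026), which makes unconditional bounds more valuable.

Our tools come from extended formulations (Yannakakis, 1991). We use the quadratic slack function of Fiorini et al. (2015), a corruption argument in the manner of Razborov (1992), and sunflowers as in monotone circuit complexity (Razborov, 1985; Alon & Boppana, 1987). Random planting follows Chan et al. (2016) and Kothari et al. (2017), whose general theorems lose a constant factor in the exponent. That loss would be too large here. We also use random isolation (Valiant & Vazirani, 1986) and a first-order form of pseudo-calibration (Barak et al., 2016). The main new step is an embedding that retains almost all the entropy of the branches of an arbitrary encoding.

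## 3 PROBLEM FORMULATION

We are given examples $(X_m,Y_m)_{m=1}^n$ with inputs $X_m\in[C]^q$ and classes $Y_m\in\{0,1\}$, and a penalty $\lambda>0$. Inputs may repeat. We write $\log$ for the logarithm to base 2.

### 3.1 ENCODINGS AND BRANCHES

A *split* is a partition of $[C]$ into at least two parts. An *encoding* is a nonempty set of splits, which may be applied to any feature. The multiway encoding has a single split, into singletons. One-Hot Encoding has the splits "$j$ against the rest". Throughout, the encoding is fixed and $q$ grows.

A *cell* is a nonempty intersection of parts, including $[C]$ itself. A *branch* $l$ is a product of $q$ cells, and the root is $\Omega=[C]^q$. We write $n(l)$ for the number of examples in $l$, $n_y(l)$ for the number of these in class $y$, and $\mathcal H(l)=\max_y n_y(l)/n$.

### 3.2 DECISION TREES

A DT $T$ has a feature and a split at each internal node, one child per part, and a class at each leaf. Let $\mathcal S(T)$ be its number of internal nodes. For a set $l$ of inputs, define
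$$\mathcal H_\lambda(T\mid l)=\frac1n\#\{m:X_m\in l,\ T(X_m)=Y_m\}-\lambda\mathcal S(T).$$
The objective is $\mathcal H_\lambda(T)=\mathcal H_\lambda(T\mid\Omega)$, and $T^*$ denotes a maximiser.

## 4 THE MODEL: CERTIFICATES

### 4.1 DEFINITION

A *dictionary* $\mathcal F$ is a finite set of nonnegative functions on DTs. Each function $f$ represents a valid inequality $f(T)\ge0$. The functions are arbitrary. They may depend on the inputs and on $\lambda$, but they are chosen before the labels.

A *certificate* is a list of entries, each consisting of a branch $l$ and a number $\mathcal R(l)$. Every entry is justified in one of three ways.

- **Expansion**, at cost $q$. We have $\mathcal R(l)\ge\mathcal H(l)$, and every split that divides $l$ satisfies $\mathcal R(l)\ge-\lambda+\sum_{l'}\mathcal R(l')$. The sum is over the children that contain examples, which must be earlier entries.
- **Similarity**, at cost 1. We have $\mathcal R(l)\ge\mathcal R(l')+n(l\setminus l')/n$ for an earlier entry $l'$.
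- **Pruning**, at cost $1+J$. There are $f_1,\dots,f_J\in\mathcal F$ and $\mu_1,\dots,\mu_J\ge0$ such that
$$\mathcal R(l)-\mathcal H_\lambda(T\mid l)=\sum_{j=1}^J\mu_jf_j(T)\quad\text{for every DT }T.\tag{1}$$

The *size* is the total cost. The certificate *proves the bound* $H_0$ if it has an entry with $\mathcal R(\Omega)\le H_0$. It is a *certificate of optimality* if it proves $\mathcal H_\lambda(T^*)$.

The entries, the selected functions and the multipliers may all depend on the labels. Some limit on $|\mathcal F|$ is necessary, since otherwise $\mathcal F$ could contain the left side of Eq. (1) for every labelling.

**Proposition 1.** *Every entry satisfies $\mathcal R(l)\ge\mathcal H_\lambda(T\mid l)$ for all $T$. A terminating run of BRANCHES yields a certificate of optimality over a dictionary of $2n+4$ functions. Its size is $O(\sum_l(q+n(l)))$, where $l$ ranges over the evaluated branches.*

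This sum is the work needed to write down those branches and count their examples.

### 4.2 OTHER METHODS

The equivalent-points bound of Hu et al. (2019) uses the same dictionary with different multipliers. The Similarity rule is that of Demirović et al. (2022), and it includes memoisation by sets of examples.

Now take any LP relaxation, with any auxiliary variables, whose constraints do not depend on the labels. Their slacks are nonnegative functions on DTs, and a dual solution gives Eq. (1). Only the constraints with nonzero multipliers are charged, so cutting planes drawn from a very large pool are covered.

B&B on a mixed-integer formulation is covered too. Multiply the dual identity at each leaf of the solver's tree by the indicator of that leaf, and add the results. The dictionary then consists of slacks multiplied by indicators of sequences of branching decisions. Theorem 3 applies when constraints and branchings come from a label-independent pool and each such product can be named with $2^{\sqrt q}$ bits.

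## 5 THEORETICAL ANALYSIS

For $\gamma\ge0$, define
$$c(\gamma)=\sup_p\sum_{\text{cells }A}p(A)^\gamma,\tag{2}$$
where $p$ ranges over the strictly positive probability distributions on $[C]$. Thus $c(0)$ is the number of cells. For $\gamma\ge1$, $c(\gamma)$ is the largest number of cells containing one category.

**Proposition 2** (Upper bound). *For every $\gamma\ge0$, at most $n^\gamma c(\gamma)^q$ branches contain an example. Hence Expansion alone gives a certificate of optimality of size at most $q\,n^\gamma c(\gamma)^q$. The Purification Bound leaves at most $\lambda^{-\gamma}c(\gamma)^q$ branches to expand.*

Our main result is that pruning cannot improve these bases.

**Theorem 3** (Optimal base of every encoding). *Fix an encoding, $\gamma\ge0$ and $0<\varepsilon<1$. For all large $q$, there are inputs $X_1,\dots,X_n$ and a penalty with $1/n\le\lambda\le q/n$ for which the following holds. For every dictionary with $\log|\mathcal F|\le2^{\sqrt q}$, there is a labelling whose certificates of optimality all have size at least*
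$$n^\gamma\,(c(\gamma)-\varepsilon)^q.$$
*For $\gamma=0$, the inputs can be taken exactly uniform on $[C]^q$.*

Table 1: Optimal bases for common encodings.

| Encoding | Cells | $c(0)$: bounds in $q$ alone | $c(1)$: bounds with a factor $\mathrm{poly}(n)$ |
|---|---|---|---|
| Multiway | singletons and $[C]$ | $C+1$ | $2$ |
| Bits, $C$ a power of 2 | subcubes | $C^{\log3}$ | $C$ |
| Thresholds | intervals | $C(C+1)/2$ | $\lfloor(C+1)^2/4\rfloor$ |
| One-Hot, one category dropped | singletons, and sets containing that category | $2^{C-1}+C-1$ | $2^{C-1}$ |
| One-Hot, or all subset splits | nonempty sets | $2^C-1$ | $2^{C-1}$ |

Chaouki et al. (2024, Appendix C) attribute the cost of binary encoding largely to contradictory branches, which a solver could simply skip. Their Theorem 11 counts $(2C-1)^q$ remaining branches, but that count omits branches that exclude several categories of one feature. Theorem 3 shows that the omitted branches carry an unavoidable cost. For $C=10$, the optimal base is 11 with multiway splits and 521 with their binary encoding.

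A *perfect formulation* for given inputs and $\lambda$ is a polyhedron together with a map from DTs to its points. For each labelling, there must be an affine objective that agrees with $\mathcal H_\lambda$ on those points and has maximum $\mathcal H_\lambda(T^*)$ on the polyhedron. DTs with *redundant* splits may be left out. These are splits that do not divide their branch, or that are made in a branch without examples.

**Corollary 4** (Optimal LP size). *Perfect formulations with $O(q\,n^\gamma c(\gamma)^q)$ inequalities always exist. For every $0<\varepsilon<1$ and all large $q$, some inputs and penalty require $n^\gamma(c(\gamma)-\varepsilon)^q$ inequalities.*

We turn to binary features and a fixed penalty. With two classes, Chaouki et al. (2024, Corollary 7) bound the evaluations of BRANCHES by $O(q^{\lfloor1/(2\lambda)\rfloor})$. The next result gives the same exponent whenever $1/(2\lambda)$ is not an integer.

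**Theorem 5** (Fixed penalty). *Let $C=2$, fix $0<\lambda<1/4$, and put $k=\lceil1/(2\lambda)\rceil-1$. There are $O(q^2)$ inputs such that, for every dictionary $\mathcal F$, some labelling requires certificates of optimality of size at least a positive constant times*
$$\left(\frac{q}{\log(q+|\mathcal F|)}\right)^{k}.$$
*Conversely, a dictionary and a certificate of size $O(q^k+n)$ suffice for every dataset.*

The preceding instances are specially constructed. Our last result shows that pruning is also limited on typical noisy data, even when only an approximate bound is requested.

**Theorem 6** (Random data). *Let all features and labels be independent fair bits. Suppose that $\lambda^{-2}\le n\le q^{o(1)}$ and that $1/\lambda$ grows faster than every power of $\log q$. Let the dictionary be chosen from the inputs, with $\log|\mathcal F|\le\lambda^{-o(1)}$. Fix $0<a<1$. With probability tending to 1:*

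1. *$\mathcal H_\lambda(T^*)\le\frac12+\lambda^a$.*
2. *Every certificate proving the bound $\frac12+\lambda^a$ has size at least $q^{(1-o(1))\log(1/\lambda)}$.*
3. *BRANCHES yields a certificate of optimality of size at most $q^{(1+o(1))\log(1/\lambda)}$.*

The three lower bounds share one idea. We construct many DTs indexed by $k$-tuples, and restrict the certificate to them. We then find a signed test function that has a large negative correlation with their optimality gaps. By the sunflower lemma, each dictionary function can supply negative correlation on only a few tuples. The certificate therefore needs almost one term per tuple. All proofs are in Appendix B.

## 6 CONCLUSION, LIMITATIONS AND FUTURE WORK

Within our model, the encoding determines the worst-case cost of proving a DT optimal. Better search orders, similarity bounds and linear relaxations cannot lower the base.

These are not lower bounds for all algorithms. They leave open large semidefinite relaxations, cuts whose description depends on many labels, and dominance or symmetry arguments other than Similarity. They are also consistent with the large savings that pruning achieves on structured data. It would be interesting to know whether semidefinite bounds can beat Eq. (2).

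## A TABLE OF NOTATION

| Symbol | Meaning |
|---|---|
| $G$ | A set of tuples in $V_1\times\dots\times V_k$, where the $V_i$ are disjoint |
| $(T_g)_{g\in G}$ | A family of DTs, fixed before the labels |
| $\pi$ | A path, that is, a sequence of feature splits with a chosen part for each; also the set of inputs following it |
| $G_\pi$ | The set of $g$ for which $\pi$ leads to an internal node of $T_g$; we call $\pi$ *internal* if $G_\pi\ne\emptyset$ |
| $T_g^\pi$ | The subtree of $T_g$ at $\pi$ |
| $w(l)$ | The sum of a function $w$ over the points of $l$ |

## B PROOFS

### B.1 UPPER BOUNDS

*Proof of Proposition 1.* We use induction along the list. Pruning is sound by Eq. (1). Similarity is sound because $\mathcal H_\lambda(T\mid l)\le\mathcal H_\lambda(T\mid l')+n(l\setminus l')/n$. For Expansion, first remove any root splits of $T$ that do not divide $l$, which only raises $\mathcal H_\lambda(T\mid l)$. What remains is a leaf, or a split whose children are covered by induction. A child without examples contributes at most 0.

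In BRANCHES, estimates never increase. Each expanded branch therefore satisfies the Expansion inequalities with the final estimates of its children. A branch with no split left is also an Expansion entry. Every other evaluated branch has the Purification Bound $\mathcal R=\max\{\mathcal H(l),n(l)/n-\lambda\}$. Writing $\mathcal S=\mathcal S(T)$, we have
$$\begin{aligned}\mathcal R-\mathcal H_\lambda(T\mid l)={}&\sum_y\Big(\mathcal R-\frac{n_y(l)}n\Big)\mathbb 1\{T\text{ is the leaf }y\}+\Big(\mathcal R-\frac{n(l)}n+\lambda\Big)\mathbb 1\{\mathcal S\ge1\}\\&+\lambda(\mathcal S-1)^++\frac1n\sum_{X_m\in l}\mathbb 1\{\mathcal S\ge1,\ T(X_m)\ne Y_m\}.\end{aligned}$$
This is Eq. (1) with $n(l)+4$ terms. Including both possible values of each $Y_m$ gives a dictionary of $2n+4$ functions. ∎

*Proof of Proposition 2.* Let $P$ be any distribution on $[C]^q$, and sum only over sets of positive mass. Conditioning on the first cell gives
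$$\sum_lP(l)^\gamma=\sum_AP(X^{(1)}\in A)^\gamma\sum_{l'}P(l'\mid X^{(1)}\in A)^\gamma\le c(\gamma)^q$$
by induction on $q$. Distributions with zeros are handled by taking limits in Eq. (2). Now take $P$ to be the empirical distribution. A branch containing an example has mass at least $1/n$. A branch of mass at most $\lambda$ has Purification Bound $\mathcal H(l)$, so it needs no expansion. ∎

### B.2 THREE LEMMAS

**Lemma 7** (Unrolling). *Fix the inputs, a dictionary $\mathcal F$, and DTs $(T_g)_{g\in G}$ with $N$ nodes in total. Suppose that every internal path selects some example, and that at most $\rho$ internal paths select the same set of examples.*

*There is a family $\mathcal F'$ of at most $N(|\mathcal F|+3)$ nonnegative functions on $G$, independent of the labels, with the following property. Any certificate of size $\sigma$ that proves $H_0$ gives an identity*
$$H_0-\mathcal H_\lambda(T_g)=\sum_{j=1}^J\mu_jf_j(g)+\sum_{\pi\in\Pi}\Delta_\pi(g),\tag{3}$$
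*where $f_j\in\mathcal F'$, $\mu_j\ge0$ and $J=O(\rho\sigma)$.*

*Here $\Pi$ is a set of internal paths, called jumps. The function $\Delta_\pi$ equals $R_\pi-\mathcal H_\lambda(T_g^\pi\mid\pi)\ge0$ on $G_\pi$ and vanishes elsewhere. The number $R_\pi$ satisfies*
$$R_\pi\ge\mathcal R(l')+n(\pi\setminus l')/n\tag{4}$$
*for an entry $l'$ whose examples differ from those of $\pi$.*

*There are no jumps if every input in the dataset occurs in each class more than $n\max_g(H_0-\mathcal H_\lambda(T_g))$ times.*

*Proof.* Let $\mathcal F'$ contain:

- the constant 1;
- for each internal $\pi$, the function $\mathbb 1_{G_\pi}$ and the functions $\mathbb 1_{G_\pi}(g)f(T_g^\pi)$ with $f\in\mathcal F$;
- for each path, and each split or class occurring there, the indicator that $T_g$ has that split or class at that path.

We assign entries to internal paths recursively, so that a path and its entry select the same examples. The empty path receives $\Omega$. When $\pi$ receives an entry, call its value $R_\pi$ and define $\Delta_\pi$ as in the statement. Proposition 1 gives $\Delta_\pi\ge0$. The left side of Eq. (3) is $\Delta_\emptyset$ plus a nonnegative constant.

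From the entry of $\pi$, follow Similarity justifications for as long as the examples stay the same. Values do not increase along the way. Let $l$ be the final entry. There are three cases.

If $l$ is justified by Similarity, declare $\pi$ a jump. Then Eq. (4) holds.

If $l$ is justified by Pruning, Eq. (1) writes $\Delta_\pi$ as a nonnegative combination of $\mathbb 1_{G_\pi}$ and the functions $\mathbb 1_{G_\pi}f_j(T_g^\pi)$.

If $l$ is justified by Expansion, consider each split used at $\pi$. Give each child path the corresponding child entry of $l$. This entry is $l$ itself if the split does not divide $l$, and a child without examples gets value 0. For the $g$ that use this split,
$$\Delta_\pi(g)=\Big(R_\pi+\lambda-\sum_{\pi'}R_{\pi'}\Big)+\sum_{\pi'}\Big(R_{\pi'}-\mathcal H_\lambda(T_g^{\pi'}\mid\pi')\Big),$$
where $\pi'$ ranges over the child paths. The first bracket is a nonnegative constant. If $\pi'$ is a leaf of $T_g$, its bracket is a nonnegative constant determined by $\pi'$ and the class. Otherwise its bracket is $\Delta_{\pi'}(g)$, and we recurse. Over all splits, this step creates $O(q)$ terms.

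Each path is processed at most once, and each entry is final for at most $\rho$ paths. Hence $J=O(\rho\sigma)$.

At a jump, Eq. (4) and Proposition 1 show that $n\Delta_\pi(g)$ is at least the number of mistakes of $T_g^\pi$ on $\pi\setminus l'$, plus its number of correct predictions on $l'\setminus\pi$. Some input of the dataset lies in one of these two sets, and it contributes at least its smaller class count. Since $\Delta_\pi(g)\le H_0-\mathcal H_\lambda(T_g)$, the last assertion follows. ∎

View tuples as $k$-element sets. An *$L$-sunflower* consists of $L$ distinct tuples whose pairwise intersections all equal one set, the *core*. The remainders of the tuples, called *petals*, are nonempty and disjoint. Every family of more than $k!\,L^k$ tuples contains an $L$-sunflower (Erdős & Rado, 1960).

**Lemma 8** (Testing). *Given $\mathcal F'$ and $L\ge2$, there is a list of at most $|\mathcal F'||G|$ $L$-sunflowers with the following property. If $\varphi:G\to\mathbb R$ has a nonnegative sum on each of them, and $\Phi$ is a nonnegative combination of $J$ members of $\mathcal F'$, then*
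$$\sum_g\varphi(g)\Phi(g)\ge-J\,k!\,L^k\max_g\big(-\varphi(g)\Phi(g)\big)^+.$$

*Proof.* Take $f\in\mathcal F'$. While its support contains an $L$-sunflower, subtract the largest multiple of that sunflower's indicator that keeps $f$ nonnegative, and add the sunflower to the list. Each step shrinks the support. We end with a remainder $0\le f'\le f$ supported on at most $k!\,L^k$ tuples.

Write $\Phi=\sum_j\mu_jf_j$. The sunflowers contribute nonnegatively to $\sum\varphi\Phi$. Each remainder satisfies $\mu_jf_j'\le\Phi$, which gives the bound. ∎

Given a set of *marked* elements of $\bigcup_iV_i$, let $M(g)$ be the number of marked entries of $g$.

**Lemma 9** (Marking). *Let $L=\lceil50k^2\ln(4|\mathcal F'||G|)\rceil$. There is a marking with the following property. If $0\le e(g)\le1/(32k)$ for all $g$, and $\Phi=(M-1)^2+e$ is a nonnegative combination of $J$ members of $\mathcal F'$, then*
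$$J\ge\frac{|G|}{16\,k!\,L^k}.$$

*Proof.* Mark each element independently with probability $r=1/(2k)$. Put $\varphi=-1$ where $M=0$, $\varphi=4k$ where $M=1$, and $\varphi=0$ elsewhere.

Consider a sunflower from Lemma 8, with petals of size $d\ge1$. If its core contains a mark, then $\varphi\ge0$ on the whole sunflower. Otherwise its $L$ values are independent, lie in $[-1,4k]$, and have mean
$$(1-r)^{d-1}(2d-1+r)\ge\tfrac12.$$
By Hoeffding's inequality, their sum is negative with probability at most $e^{-L/(50k^2)}$. Thus all the listed sunflowers have nonnegative sums with probability at least $3/4$.

The expected fraction of tuples with $M=0$ is at least $1/2$. This fraction is therefore at least $1/4$ with probability at least $1/3$. Fix a marking for which both events hold. Then
$$\sum_g\varphi(g)\Phi(g)\le-\frac{|G|}4+\frac{4k|G|}{32k}=-\frac{|G|}8.$$
Since $-\varphi\Phi\le2$, Lemma 8 finishes the proof. ∎

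### B.3 PROOF OF THEOREM 3

Choose $p$ with $c_p=\sum_Ap(A)^\gamma>c(\gamma)-\varepsilon/2$. Put $\tau(A)=p(A)^\gamma/c_p$, and define
$$h=\sum_A\tau(A)\log\frac1{\tau(A)},\qquad\alpha=\sum_A\tau(A)\log\frac1{p(A)}.$$
Then $h=\gamma\alpha+\log c_p$. It suffices to construct $n\le2^{\alpha q+o(q)}$ inputs that require size $2^{hq-o(q)}$.

Let $t=\lceil\log^2q\rceil$ and $b=\lfloor q/t\rfloor-1$. We use $t$ blocks of $b$ *main* features, and $t$ *auxiliary* features. Any remaining features are constant in the data. Steps 1 to 3 concern the main features only.

**Step 1: Identifying a branch by a few points.** Choose integers $b_A$ with sum $b$ and $|b_A-\tau(A)b|\le1$. Consider the branches of $[C]^b$ that use each cell $A$ exactly $b_A$ times. There are $2^{hb-O(\log b)}$ of them. Under $p^{\otimes b}$, they all have the same mass $\omega=2^{-\alpha b+O(1)}$.

Put $s=\lceil\ln(2bC)/p_{\min}\rceil$. Form sets $Z_1,\dots,Z_s$ independently, each from $\lfloor1/\omega\rfloor$ independent samples of $p^{\otimes b}$. Call one of these branches *good* if:

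- it contains exactly one point of each $Z_j$; and
- in every feature, these $s$ points take all the values in its cell.

A good branch is determined by its $s$ points.

For each $j$, exactly one sample falls in a given branch with probability at least $1/(2\mathrm e)>1/6$. Conditionally on this for all $j$, some value is missed with probability at most $bC(1-p_{\min})^s\le1/2$. We may therefore fix the $Z_j$ so that a fraction at least $6^{-s}/2$ of the branches are good. The set $\mathcal L$ of good branches has size $2^{hb-O(\log b)}$.

**Step 2: Checksums.** Take a prime $Q$ with $C^b<Q\le2C^b$, and identify $[C]^b$ with a subset of $\mathbb F_Q$. The *checksum* of a point $(z_1,\dots,z_t)$ is $(\sum_iz_i,\sum_iiz_i)$. Since $Q>t$, distinct points with equal checksums differ in at least three blocks.

Each branch of $\mathcal L^t$ contains exactly one point of each $Z_j^t$. Group these branches by their $s$ checksums, and let $G$ be a largest group. As $sb=O(q/\log q)$,
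$$|G|\ge|\mathcal L|^tQ^{-2s}=2^{hq-o(q)}.$$
Let $Z_j^*\subseteq Z_j^t$ be the set of points with the $j$th chosen checksum. We need the following fact.

$(\ast)$ *If a branch contains at least two points of $Z_j^t$, then at most half of them lie in $Z_j^*$.*

Indeed, these points form a product set, and one of its factors has at least two elements. Each line in that direction contains at most one point of $Z_j^*$.

Identify each $g\in G$ with the tuple of triples $(i,j,z)$, where $z$ is the point of $Z_j$ in block $i$ of $g$. This identification is injective, and the tuples have length $k=st=O(\log^3q)$.

**Step 3: Weights.** Fix any marking of the triples. Define $\psi_j$ to be zero outside $Z_j^t$, and
$$\psi_j(z)=\begin{cases}k+\#\{i:(i,j,z_i)\text{ is marked}\}&z\in Z_j^*,\\-2k&z\in Z_j^t\setminus Z_j^*.\end{cases}$$
By $(\ast)$, we have $\psi_j(l)\le0$ unless $l\cap Z_j^t$ is a single point of $Z_j^*$. In that case $\psi_j(l)\le k+t$.

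For each unordered pair of distinct positions, fix an order $(i,j),(i',j')$ and define a set $O$ as follows. Start from any $z\in Z_j^*$ with $(i,j,z_i)$ marked. Replace block $i'$ by any $z'\in Z_{j'}$ with $(i',j',z')$ marked. Let $O$ be the set of all resulting points. Put
$$u=\sum_j\psi_j-2\sum_{\text{pairs}}\mathbb 1_O,\qquad U=sk+1.$$

Suppose that $l\cap Z_j^t$ is a single point of $Z_j^*$ for every $j$. Then $l$ defines a tuple as in Step 2, with $M$ marked entries, say. A point of $O\cap l$ comes from some $z\in Z_j^*$ that agrees with the point of $l\cap Z_j^*$ outside block $i'$. The checksum forces these two points to be equal, and $z'$ is also determined by $l$. Thus $|O\cap l|$ is 1 if both entries of the pair are marked, and 0 otherwise. This holds even when $i=i'$. Consequently
$$u(l)=sk+M-M(M-1)=U-(M-1)^2.$$
Every other branch has $u(l)\le(s-1)(k+t)<U$.

Call the points of $Z_1^*$ *anchors*. Put $\theta=CU$ and $\Lambda=2C\theta$, and define
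$$w=u+(2\Lambda-U)\mathbb 1_{Z_1^*}-2\Lambda\,\mathbb 1_{Z_1^t\setminus Z_1^*}.$$
If $l$ contains an anchor, let $\beta$ be the number of blocks in which $l$ has at least two points of $Z_1$. From $u(l)\le U$ and $(\ast)$, we obtain
$$w(l)\le\begin{cases}U&\text{if }l\text{ has no anchor},\\2\Lambda&\text{if }\beta=0,\\0&\text{if }\beta\ge1.\end{cases}\tag{5}$$
For $g\in G$, we have exactly $w(g)=2\Lambda-(M(g)-1)^2$.

**Step 4: The dataset.** Let $\mathcal X$ consist of the points obtained from a point of some $Z_j^t$ by replacing one block with a point of some $Z_{j'}$. For every marking, $w$ is supported on $\mathcal X$, and $|w|\le q$ pointwise when $q$ is large. Moreover,
$$|\mathcal X|\le s^2t\,\omega^{-t}=2^{\alpha q+o(q)}.$$

Choose two categories that some split separates, and name them 0 and 1. For $x\in\mathcal X$ and auxiliary values $v\in\{0,1\}^t$, put
$$W(x,v)=\begin{cases}w(x)&\text{if }v\text{ has even parity},\\-w(x)^+&\text{if }v\text{ has odd parity}.\end{cases}$$
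Let $\nu=2^tq$. Give $(x,v)$ exactly $\nu+W(x,v)$ examples of class 1 and $\nu-W(x,v)$ examples of class 0. Put $\lambda=2\Lambda/n$. The inputs and $\lambda$ do not depend on the marking. They satisfy $n\le2^{\alpha q+o(q)}$ and $1\le\lambda n\le q$.

Define the *gain* of $T$ on a branch as the sum of $W$ over the points of the branch where $T$ predicts 1, minus $\Lambda\mathcal S(T)$. Then $n\mathcal H_\lambda(T)$ equals $n_0(\Omega)$ plus twice the gain of $T$ on $\Omega$.

**Step 5: No DT gains more than $\Lambda$.** Consider a branch with main part $l$, whose auxiliary part meets $\{0,1\}^t$ in a subcube $E$. The gain is at most 0 if the branch has no examples or if $E$ is a single odd point. We claim the following bounds in the other cases.

| Main part | $E$ is one even point | $\lvert E\rvert\ge2$ |
|---|---|---|
| No anchor | $U$ | $0$ |
| $\beta=0$ | $2\Lambda$ | $\Lambda$ |
| $\beta=1$ | $\Lambda+\theta$ | $\theta$ |
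| $\beta\ge2$ | $2\theta$ | $0$ |

We use induction on $T$. For a leaf, the first column follows from Eq. (5). If $|E|\ge2$, half the points of $E$ are odd, so $W$ has a nonpositive sum on the branch.

Suppose that $T$ begins by splitting a feature that is not a main feature. If the split does not divide $E$, it only costs $\Lambda$. If it divides $E$ and $|E|=2$, the gain is at most the first-column bound minus $\Lambda$. If it divides $E$ and $|E|>2$, the gain is at most twice the second-column bound minus $\Lambda$. In every row, both quantities are at most the second-column bound.

Now suppose that $T$ begins with a main feature. There are at most $C$ children, and those without anchors gain at most $\theta$ in total. In a child with an anchor, $\beta$ falls by at most one.

- If $l$ has no anchor, the gain is at most $\theta-\Lambda\le0$.
- If $\beta\le2$, then $l$ has exactly one anchor, by the checksum. The gain is at most the bound for $\max\{\beta-1,0\}$, plus $\theta-\Lambda$. In both columns this is at most the claimed value.
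- If $\beta\ge3$, every child gains at most $2\theta$. The total is at most $2C\theta-\Lambda=0$.

This proves the claim. Applied to $\Omega$, it gives $\mathcal H_\lambda(T^*)\le H_0$, where $H_0=(n_0(\Omega)+2\Lambda)/n$.

**Step 6: The test DTs.** For each cell, fix a sequence of fewer than $C$ splits that reaches it. For $g\in G$, let $T_g$ follow these sequences feature by feature until it reaches the branch $g$. This takes $d_g\le Cq$ splits. It then computes the parity of $v$ using $2^t-1$ splits. The even leaves predict 1, and all other leaves predict 0. The gain of $T_g$ is $2^{t-1}w(g)-\Lambda(2^t-1+d_g)$, so
$$H_0-\mathcal H_\lambda(T_g)=\frac{2^t}n\Big((M(g)-1)^2+2^{1-t}\Lambda d_g\Big).\tag{6}$$
For large $q$, we have $2^{1-t}\Lambda d_g\le1/(32k)$. Every class count is at least $\nu-q>2^tk^2$, so Lemma 7 will produce no jumps.

Every internal path selects examples. By Step 1, in each completed main feature these examples take exactly the values in that feature's cell. A path through the main features is therefore determined by its examples, its current feature, and one of $O(1)$ partial sequences. A path in the parity subtree is determined by its examples alone. Thus $\rho=O(q)$.

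Apply Lemma 7, in which $N=2^{O(q)}$. Choose the marking that Lemma 9 provides for the resulting $\mathcal F'$. Here $L=O(k^22^{\sqrt q})$, so $k!\,L^k=2^{O(\sqrt q\log^3q)}$. Any certificate of optimality proves $H_0$. By Eqs. (3) and (6), its size is at least
$$|G|\,2^{-o(q)}\ge2^{hq-o(q)}\ge n^\gamma(c(\gamma)-\varepsilon)^q.$$

Finally, when $\gamma=0$, add every other point of $[C]^q$ with $W=0$ and $\nu$ examples of each class, and again set $\lambda=2\Lambda/n$. All gains are unchanged and $\rho$ does not increase. The inputs are now uniform. ∎

*Proof of Corollary 4.* For the upper bound, use the flow formulation of the DP (Martin et al., 1990). It has a nonnegative variable for each action at each branch containing an example, and its other constraints are equalities.

For the lower bound, take the inputs of Theorem 3 with $\varepsilon/2$, and a perfect formulation with $J$ inequalities. Form a dictionary from their slacks, evaluated after deleting redundant splits, and one further function that counts the deleted splits. For every labelling, LP duality gives a certificate of size at most $J+2$, consisting of one Pruning entry. Either $J+1>2^{2^{\sqrt q}}$, or Theorem 3 applies. Both cases give the claim, since $n=2^{O(q)}$. ∎

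### B.4 PROOF OF THEOREM 5

**Lower bound.** Take disjoint groups $V_1,\dots,V_k$ of $\lfloor q/k\rfloor\ge2$ features each, and let $G=\prod_iV_i$. The DT $T_g$ tests $g_1,\dots,g_k$ in order. It predicts 0 as soon as it sees a 1, and otherwise predicts 1.

Let $I$ be a single feature, or a pair of features from different groups. Let $x_I$ equal 1 on the groups that meet $I$, except on $I$ itself, and 0 elsewhere. Then $T_g(x_I)=1$ exactly when $I\subseteq g$.

The inputs are the $x_I$, the zero vector, and the vectors $\mathbb 1_{V_i}$. Given a marking, put $w(x_I)=1$ for each marked singleton and $w(x_I)=-2$ for each pair of marked features. Put $w=0$ otherwise. With $\nu=2k^2+3$, give each input $\nu+w$ examples of class 1 and $\nu-w$ of class 0. Then add *heavy* examples: $kB$ of class 1 at the zero vector, and $B$ of class 0 at each $\mathbb 1_{V_i}$.

First score DTs on the heavy examples alone. A DT that predicts 0 at the zero vector scores at most $1/2$. Any other DT is correct at $\mathbb 1_{V_i}$ only if the path of the zero vector tests a feature in $V_i$. It therefore scores at most
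$$\frac12+\frac{\min\{\mathcal S(T),k\}}{2k}-\lambda\mathcal S(T).$$
The maximum, $1-\lambda k$, is attained only by the $T_g$, up to the order of their tests. Every other DT loses at least $\delta=\min\{\lambda,1/(2k)-\lambda\}>0$.

Choose $B=O(q^2)$ so that the remaining examples form a fraction smaller than $\delta/2$ of the data. Then some $T_g$ is optimal on the whole dataset. For a number $H_0$ independent of $g$,
$$\mathcal H_\lambda(T_g)=H_0-\frac2n(M(g)-1)^2.$$
Hence $\mathcal H_\lambda(T^*)\le H_0$.

Every internal path selects the zero vector, and the singleton inputs $x_I$ distinguish these paths. Thus $\rho=1$. There are no jumps, because $\nu-2>2k^2$. Lemmas 7 and 9 give the bound, with $L=O(\log(q+|\mathcal F|))$.

**Upper bound.** We use one Pruning entry at the root. Each term below is multiplied by the indicator of its case.

Suppose that $\mathcal S(T)\le k$. Let $V(\pi)$ be the best value on $\pi$ among DTs of depth at most $k-|\pi|$. At each node $\pi$ of $T$, subtract from $V(\pi)$ the value of the action taken there, using $V$ for the children. These differences are nonnegative and sum to $V(\emptyset)-\mathcal H_\lambda(T)$. Each depends only on the path and the action, so there are $O(q^k)$ terms. Add the constant $\mathcal H_\lambda(T^*)-V(\emptyset)\ge0$.

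If $\mathcal S(T)>k$, the optimality gap equals
$$\big(\mathcal H_\lambda(T^*)-1+\lambda(k+1)\big)+\lambda(\mathcal S(T)-k-1)+\frac1n\sum_m\mathbb 1\{T(X_m)\ne Y_m\}.$$
The first term is nonnegative, because $\mathcal H_\lambda(T^*)\ge1/2$ and $\lambda(k+1)\ge1/2$. This case needs $O(n)$ functions. ∎

### B.5 PROOF OF THEOREM 6

Put $\eta=\lambda^a$. Each event asserted below has probability tending to 1.

**Parts 1 and 3.** There are at most $2(8q)^S$ DTs with $S$ splits. By Hoeffding's inequality, each has objective above $1/2+\eta$ with probability at most
$$e^{-2n(\eta+\lambda S)^2}\le e^{-2\lambda^{2a-2}-4S\lambda^{a-1}}.$$
A union bound proves Part 1.

Chernoff's inequality and a union bound give the following property.

**(a)** Every branch with $d\le\lceil\log(1/\lambda)\rceil+1$ clauses contains $(1\pm0.1)2^{-d}n$ examples.

Branches at the last of these depths have mass below $\lambda$, so BRANCHES never expands them. Proposition 1 then gives Part 3.

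**Part 2.** We prove the exponent $(1-a-o(1))\log(1/\lambda)$. This suffices, because a certificate for one value of $a$ is also a certificate for every smaller value.

Let $k=\lfloor(1-a)\log(1/\lambda)\rfloor$, so that $\lambda2^k\le\eta$. Take $G$ as in Appendix B.4. Let $T_g$ be the complete DT that computes the parity of $g_1,\dots,g_k$, testing them in that order. Write classes as $\pm1$, and define
$$\xi_g^\pi=\sum_{X_m\in\pi}Y_mT_g(X_m),\qquad\xi_g=\xi_g^\emptyset,\qquad\varphi(g)=1+8\eta\,\xi_g.$$
By (a), internal paths select distinct nonempty sets of examples. Thus Lemma 7 applies with $\rho=1$. We need two further properties.

**(b)** For every internal $\pi$, the averages over $G_\pi$ of $\xi_g$, $\xi_g^\pi$ and $\xi_g\xi_g^\pi$ are within $1/n$ of $0$, $0$ and $n(\pi)$, respectively.

To see this, fix the labels, the first $k-1$ groups of features, the path $\pi$, and $g_1,\dots,g_{k-1}$. As $g_k$ varies, the vectors $(T_g(X_m))_m$ are independent and uniform. The three quantities have the stated means and are at most $n^2$ in absolute value. Hoeffding's inequality bounds each failure probability by $2\exp(-\lfloor q/k\rfloor/(2n^6))$. There are only $q^{O(k)}$ choices to consider.

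**(c)** With $L=n$, the function $\varphi$ has a nonnegative sum on every sunflower listed by Lemma 8.

For a fixed $n$-sunflower, let $S_m$ be the sum of $T_g(X_m)$ over its members. The petals are disjoint, so $S_m$ is a sum of $n$ independent signs. Hence $\mathbb E\exp(S_m^2/(4n))\le\sqrt2$, and
$$\mathbb P\Big[\sum_mS_m^2>8n^2\ln|G|\Big]\le2^{n/2}|G|^{-2n}.$$
There are at most $|G|^n$ sunflowers, so we may fix inputs for which all of them satisfy $\sum_mS_m^2\le8n^2\ln|G|$. This also fixes the dictionary and the list in Lemma 8, which has length at most $\exp(\lambda^{-o(1)})$.

On a listed sunflower, the sum of $\varphi$ is $n+8\eta\sum_mY_mS_m$. Over the labels, it is negative with probability at most
$$\exp\Big(-\frac1{1024\,\eta^2\ln|G|}\Big)=\exp\big(-\lambda^{-2a+o(1)}\big).$$
A union bound proves (c).

Now take a certificate that proves $H_0=1/2+\eta$. The left side of Eq. (3) is
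$$\Phi(g)=\eta+\lambda(2^k-1)-\frac{\xi_g}{2n}.$$
By (b), the average of $\varphi\Phi$ over $G$ is at most $2\eta-4\eta+O(1/n)\le-\eta$.

Consider a jump $\pi$, with $l'$ as in Eq. (4). Proposition 1 gives $\mathcal R(l')\ge n(l')/(2n)$. If $l'$ has a clause that $\pi$ lacks, then (a) gives $n(\pi\setminus l')\ge n(\pi)/3$. Otherwise $l'$ has a proper subset of the clauses of $\pi$, and (a) gives $n(l')\ge3n(\pi)/2$. In either case, $R_\pi\ge2n(\pi)/(3n)$. On $G_\pi$ we therefore have
$$\Delta_\pi(g)=r_\pi-\frac{\xi_g^\pi}{2n},\qquad r_\pi\ge\frac{n(\pi)}{6n},$$
where $r_\pi$ does not depend on $g$. By (b), the average of $\varphi\Delta_\pi$ over $G_\pi$ is at least
$$\frac{n(\pi)}n\Big(\frac16-4\eta-O(1/n)\Big)>0.$$

The dictionary terms in Eq. (3) must therefore contribute at most $-\eta|G|$ to $\sum_g\varphi\Phi$. Their sum is at most $\Phi\le2$ pointwise, and $|\varphi|\le2n$. By (c) and Lemma 8,
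$$J\ge\frac{\eta\,\lfloor q/k\rfloor^k}{4\,k!\,n^{k+1}}=q^{(1-o(1))k}.$$
By Lemma 7, the size of the certificate is at least a constant multiple of $J$. ∎
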